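\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Stabilizability of a Multiclass Single-Server Queue with Upgrades While Waiting Is Undecidable for Explicit Real Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} We study a preemptive single-server queue with Poisson arrivals and exponential service times, in which waiting customers are upgraded to other classes. Existence theorems for average-cost optimal policies in such models start from one stable policy. We prove that no algorithm decides whether there is one, when the number of classes is fixed and large and the rates are rational linear combinations of rational powers of $e$. Moreover, the sets of stabilizable members of affine families of these queues, with coefficients of this form, are exactly the effectively open sets. If Bernoulli feedback is added, two further questions are undecidable for rational data: whether a given priority rule is maximally stable and, when abandonment and idling are allowed, whether it is average-cost optimal.
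\\
\textit{Keywords}: Markov decision processes; Customer upgrades; Unbounded transition rates; Stability region; Undecidability

\section{Introduction}

In many service systems the status of a customer changes while the customer waits. A patient deteriorates, or a routine order becomes urgent. Scheduling such a system is a continuous-time Markov decision process (CTMDP) with unbounded transition rates. Cao and Xie~\cite{cx15}, following Sennott~\cite{sen}, showed that an average-cost optimal stationary policy exists if the discounted value function is monotone and there is a \emph{standard} policy, that is, one which empties the system in finite expected time and at finite expected cost. They checked this for a single server with two classes and upgrades, under a sufficient load condition. Their approach leaves a basic question: for which rates does a queue with upgrades have a stable policy?

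Without upgrades the answer is classical. A single server can be stabilized if and only if its load is below one, and for linear costs a priority rule is optimal, even with feedback~\cite{kli}. With upgrades, Xie, He and Zhao~\cite{xhz,hxz} found stability conditions for the rule that favors the upgraded classes. That rule can waste capacity, since a customer may be quicker to serve before an upgrade than after it. Optimality of priority rules has been studied for two classes in~\cite{cx16}, and through a fluid model in~\cite{hcd}. When service opportunities are driven by a \emph{finite} controlled chain, the capacity region is described by its stationary state--action frequencies~\cite{bvw}.

On the negative side, Gamarnik~\cite{gam} and Gamarnik and Katz~\cite{gk} proved that stability under a \emph{prescribed} policy is undecidable. The first paper treats generalized priority policies that may idle. The second treats deterministic priority networks with some finite buffers. In both, the prescribed policy simulates a counter machine. When the policy is free, Papadimitriou and Tsitsiklis~\cite{pt} proved hardness of optimal control for closed networks and restless bandits. Those problems have finite state spaces and are decidable.

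This paper shows that the \emph{existence} of a stable policy is undecidable for one Markovian server with upgrades of waiting customers, with no feedback and no abandonment. The number of classes is large, and the rates are rational combinations of rational powers of $e$. We also determine which sets occur as affine sections of the stability region. With feedback, we obtain undecidability results about priority rules for rational data. The proof does not simulate a machine. It constructs a critically loaded queue in which the relative value function of a simple rule is known exactly. The gain from deviating from this rule is then made to follow the sign of an arbitrary polynomial in the queue lengths, and the solution of Hilbert's tenth problem applies. (Diophantine equations were recently used for the stability of polynomial vector fields in~\cite{sll}.)

Section 2 states the model and the main theorem, and Section 3 proves it. Section 4 gives a necessary and sufficient condition for stabilizability, which yields the converse. Section 5 treats the example with feedback and rational data.

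\section{Model and Main Result}

Let $\N=\{0,1,2,\dots\}$. A \emph{queue with upgrades} is specified as follows.
\begin{enumerate}
\item There is a finite set $I$ of classes. They have independent Poisson arrivals of rates $\lambda_i\geq0$, and $\lambda=\sum_i\lambda_i>0$.
\item There is one preemptive server, which idles only when the system is empty. A class $i$ customer is served at rate $\mu_i>0$ and then leaves.
\item Each \emph{waiting} class $i$ customer transfers to class $j\neq i$ at rate $\gamma_{ij}\geq0$. The graph $\{(i,j):\gamma_{ij}>0\}$ is acyclic. We write $\gamma_i=\sum_j\gamma_{ij}$.
\end{enumerate}
The state is the vector $x\in\N^I$ of queue lengths, and $|x|=\sum_ix_i$. An action is a class $a$ with $x_a>0$. In the empty state $\zero$ the only action is $\emptyset$, with $\mu_\emptyset=0$. The generator is
\begin{align*}
Q^a\varphi(x)={}&\sum_i\lambda_i[\varphi(x+e_i)-\varphi(x)]+\mu_a[\varphi(x-e_a)-\varphi(x)]\\
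&+\sum_{i,j}(x_i-1_{\{a=i\}})\gamma_{ij}[\varphi(x-e_i+e_j)-\varphi(x)].
\end{align*}
Policies are non-anticipating, and may use the history and auxiliary randomness. Under every policy, $|x(t)|-|x(0)|$ is at most the number of arrivals. So there is no explosion, and Dynkin's formula holds at bounded stopping times for functions of at most exponential growth. The cost rate is $c(x)=\sum_ic_ix_i$ with arbitrary $c_i>0$. The average cost is $\limsup_{T\to\infty}T^{-1}\int_0^TE\,c(x(t))\,dt$.

\begin{definition}
Let $m_{x,\zero}$ and $c_{x,\zero}$ be the expected time and cost until the first jump into $\zero$, starting from $x$. A policy is \emph{stable} if $m_{\zero,\zero}<\infty$. The queue is \emph{stabilizable} if it has a stable policy. A stationary policy is \emph{$\zero$-standard} if $m_{x,\zero}$ and $c_{x,\zero}$ are finite for all $x$.
\end{definition}

\begin{definition}
A real number is \emph{explicit} if it is a finite sum $\sum_kr_ke^{s_k}$ with rational $r_k,s_k$. An \emph{affine family} assigns to each $\theta\in[0,1]^\nu$ a queue on a fixed set of classes, with rates that are affine functions of $\theta$ with explicit coefficients. A set $U\subset[0,1]^\nu$ is \emph{effectively open} if, for some recursively enumerable set $\mathcal D\subset\N\times\N\times\N^\nu$,
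\begin{equation}\label{eq:open}
U=\{\theta\in[0,1]^\nu:\ \|y_1\theta-\bar y\|_2<y_2\ \text{ for some }(y_1,y_2,\bar y)\in\mathcal D\}.
\end{equation}
\end{definition}

Thus $U$ is effectively open if an algorithm can list rational balls whose union is $U$. Since $e$ is transcendental, equality and order of explicit numbers are decidable. So the representation of the rates causes no undecidability by itself.

\begin{theorem}\label{th:main}
Let $U\subset[0,1]^\nu$ be effectively open. There is an affine family of queues with upgrades, in which only the transfer rates depend on $\theta$, such that:

(i) If $\theta\in U$, there is a $\zero$-standard policy with finite average cost.

(ii) If $\theta\notin U$, no policy is stable, and every policy has infinite average cost from every initial state.
\end{theorem}

\begin{corollary}\label{cor:main}
There is an integer $K$ with the following properties.

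(i) For $K$-class queues with upgrades and explicit rates, it is undecidable whether the queue is stabilizable, whether it has a $\zero$-standard policy, and whether its optimal average cost is finite.

(ii) The set of real rate vectors for which a $K$-class queue with upgrades is stabilizable is not definable in any o-minimal expansion of the real field.
\end{corollary}

\begin{proof}
Let $H$ be a recursively enumerable, nonrecursive set of positive integers. Apply Theorem~\ref{th:main} to the union $U$ of the disjoint intervals $\{\theta\in[0,1]:|4j^2\theta-4j|<1\}$, $j\in H$. Since $1/j\in U$ if and only if $j\in H$, we get (i). The set $U$ has infinitely many components, which gives (ii).
\end{proof}

{\bf Remark 1:} Part (ii) does not depend on how numbers are represented. By~\cite{wil}, it excludes every stability criterion made of finitely many inequalities involving arithmetic operations, $\exp$ and $\log$. For another illustration, the unstabilizable members of a two-parameter family can form the Mandelbrot set, whose complement is effectively open.

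{\bf Remark 2:} The hypothesis on $U$ cannot be weakened; see Theorem~\ref{th:conv}.

{\bf Remark 3:} The proof needs the customer in service to keep its class. This agrees with the description of Example 1 in~\cite{cx15}, although the rates displayed there also let that customer transfer.

{\bf Remark 4:} The unstable queues that we construct are exactly critical, so the result does not prevent numerical approximation of the capacity. We do not estimate $K$. We also do not know whether Corollary~\ref{cor:main}(i) holds when all rates are rational.

\section{Proof of Theorem~\ref{th:main}}

We first reduce stabilizability of certain queues to the sign of one function. We then show that this function can imitate any polynomial. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Queues with levels}

Suppose that $I$ contains classes $0,1,\dots,n$, among others, and that class $0$ is the only class with $\gamma_i=0$. Classes $1,\dots,n$ are called \emph{levels}. We assume that a level $k$ transfers only to class $0$, and that
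\[
\gamma_{k0}=\mu_k,\qquad \mu_1>\dots>\mu_n>\mu_0=1 .
\]
Write $x=(x_0,z)$. Let $Z(t)$ be the \emph{free process}, which is the evolution of $z$ when nobody is served, and let $\cL$ be its generator. In $Z$ the customers move independently. Serving class $0$ or a level leaves the generator of $z$ equal to $\cL$. This is the familiar observation that a queue with equal service and abandonment rates behaves as an infinite-server queue.

For a free customer that starts in class $i$, let $q_{il}(t)$ be the probability of being at level $l$ at time $t$. Put $p_{ik}=\sum_{l\leq k}q_{il}$, and let $\pi_i$ be the probability of ever visiting a level. Given $Z(0)=z$, levels $1,\dots,k$ are all empty at time $t$ with probability
\begin{equation}\label{eq:P}
P_k(t,z)=\psi_k(t)\prod_{i\neq0}(1-p_{ik}(t))^{z_i},\qquad
\psi_k(t)=\exp\Big(-\sum_{i\neq0}\lambda_i\int_0^tp_{ik}(u)\,du\Big).
\end{equation}
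Let $R(z)$ be the service rate of the fastest level present, and $R(z)=\mu_0$ if no level is present. Put $\kappa_k=\mu_k-\mu_{k+1}$ for $k<n$ and $\kappa_n=\mu_n-\mu_0$. Then $E_zR(Z(t))=\mu_1-\sum_k\kappa_kP_k(t,z)$. Define
\[
g=\mu_1-\sum_k\kappa_k\psi_k(\infty),\qquad h(z)=\int_0^\infty\big(E_zR(Z(t))-g\big)dt,\qquad V(x)=|x|-h(z).
\]
The integral converges because the $p_{ik}$ decay exponentially. Neither $g$ nor $h$ depends on $\lambda_0$.

\begin{proposition}\label{pr:drift}
We have $\mu_0/\mu_1\leq V(x+e_i)-V(x)\leq1$ and
\begin{equation}\label{eq:drift}
Q^aV(x)=\lambda-g+\Phi(z,a),
\end{equation}
where $\Phi$ is bounded. For $a\in\{\emptyset,0,1,\dots,n\}$, $\Phi(z,a)=R(z)-\mu_a\geq0$. For any other class $i$ and $z=z'+e_i$,
\begin{equation}\label{eq:Phi}
\Phi(z,i)=R(z)-\mu_i+\sum_k\kappa_k\int_0^\infty(\dot p_{ik}+\mu_ip_{ik})P_k(t,z')\,dt\ \geq\ R(z)-\mu_i-\gamma_i\pi_i ,
\end{equation}
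where the dot denotes $d/dt$.
\end{proposition}

\begin{proof}
Put $\Delta_j=h(z'+e_j)-h(z')$ for $j\neq0$, and $\Delta_0=0$. By (\ref{eq:P}),
\begin{equation}\label{eq:Delta}
\Delta_j=\sum_k\kappa_k\int_0^\infty p_{jk}(t)P_k(t,z')\,dt .
\end{equation}
Now $\sum_k\kappa_kp_{jk}=\sum_l(\mu_l-\mu_0)q_{jl}$, and $\mu_l\int_0^\infty q_{jl}\,dt$ is the probability of visiting level $l$. Hence $0\leq\Delta_j\leq(1-\mu_0/\mu_1)\pi_j$, which proves the bounds on $V$.

The backward equation for $Z$ gives $\cL h=g-R$. So (\ref{eq:drift}) holds with $\Phi=R-\mu_a-(Q^a-\cL)h$. The last term is zero for $a\in\{\emptyset,0\}$. For $i\neq0$,
\[
-(Q^i-\cL)h(z'+e_i)=\mu_i\Delta_i+\sum_j\gamma_{ij}(\Delta_j-\Delta_i).
\]
This is zero if $i$ is a level, and it is always at least $-\gamma_i\pi_i$. The equality in (\ref{eq:Phi}) follows from (\ref{eq:Delta}) and $\dot p_{ik}=\sum_j\gamma_{ij}(p_{jk}-p_{ik})$.
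\end{proof}

Call a stationary policy \emph{greedy} if, whenever $x_0>0$, it serves the fastest level present, or class $0$ if there is none.

\begin{proposition}\label{pr:dich}
(i) Let $\lambda\geq g$. A policy that uses only actions with $\Phi\geq0$ is not stable, and its average cost is infinite from every initial state.

(ii) If $\lambda<g$, every greedy policy is $\zero$-standard and has finite average cost.

(iii) Suppose that $\Phi(z^*,s)<0$, where $z^*_s\geq1$ and $z^*$ is supported on classes with positive arrival rates. Modify a greedy policy so that it serves class $s$ whenever $z=z^*$. There is $\varepsilon_0>0$, independent of $\lambda_0$, such that the modified policy is $\zero$-standard and has finite average cost if $\lambda<g+\varepsilon_0$.
\end{proposition}

\begin{proof}
(i) Here $Q^aV\geq0$ throughout, and $Q^\emptyset V(\zero)\geq1$. Start at $\zero$ and suppose that the return time $T_0$ has finite mean. On $[0,T_0]$, $|x(t)|$ is bounded by the number of arrivals in that interval, which has mean $\lambda ET_0$. Dynkin's formula and dominated convergence give the contradiction
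\[
0=\lim_{t\to\infty}EV(x(T_0\wedge t))-V(\zero)\geq1/\lambda .
\]
Next suppose that the average cost is finite from some state. Since $EV(x(t))$ is nondecreasing, it is bounded, and so is $E|x(t)|$. By Dynkin's formula, $\int_0^\infty P(x(t)=\zero)\,dt<\infty$. From any state with $|x|\leq M$, the system is empty one time unit later with probability bounded below, under every policy. Hence $\int_0^\infty P(|x(t)|\leq M)\,dt<\infty$ for all $M$. This contradicts the boundedness of $E|x(t)|$.

(iii) The stationary law of $Z$ is a product of Poisson laws, and it gives $z^*$ a mass $\pi^*>0$. Let $\tau_i$ be the mean time that a free class $i$ customer needs to reach class $0$. Put
\[
\tau(z)=\sum_i\tau_iz_i,\qquad \zeta(z)=\int_0^\infty\big(P_z(Z(t)=z^*)-\pi^*\big)dt .
\]
Then $\cL\tau=-|z|$ and $\cL\zeta=\pi^*-1_{\{z=z^*\}}$. Independence of the customers gives $|\zeta(z+e_i)-\zeta(z)|\leq\tau_i$. Service affects only one customer, so $(Q^a-\cL)\tau$ and $(Q^a-\cL)\zeta$ are bounded.

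Let $Q$ be the generator of the modified policy. At a state with $x_0>0$,
\[
Q(V-\eta_1\zeta)=\lambda-g+\begin{cases}-\eta_1\pi^*,&z\neq z^*,\\ \Phi(z^*,s)-\eta_1Q^s\zeta(z^*),&z=z^*.\end{cases}
\]
For small $\eta_1>0$ this is at most $\lambda-g-2\varepsilon_0$, with $\varepsilon_0>0$. At all other states $Q(V-\eta_1\zeta)$ is bounded. Let $\lambda<g+\varepsilon_0$ and $W=V-\eta_1\zeta+\eta_2\tau$. For small $\eta_1$, and then small $\eta_2>0$, the function $W$ is Lipschitz, $W\geq C^{-1}|x|-C$, and
\[
QW\leq-C^{-1}(1+|z|)\quad\text{outside a finite set.}
\]
The total jump rate is at most $C(1+|z|)$. By Taylor's formula, $Qe^{\eta_3W}\leq-C^{-1}e^{\eta_3W}$ outside the same set, for small $\eta_3>0$. Dynkin's formula now shows that $\sup_tEe^{\eta_3W(x(t))}<\infty$, and that the finite set is reached in finite expected time and at finite expected cost. Since $\zero$ is accessible from every state, the number of returns to this set before reaching $\zero$ has a geometric tail. This proves (iii). The same argument with $\eta_1=0$ proves (ii).
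\end{proof}

\subsection{Imitating a polynomial}

Fix $r,d\geq1$. Choose rational \emph{nodes} $\ell_1,\dots,\ell_n\in\mathbb R^r$ and a rational $\varepsilon>0$ such that:

(N1) $\ell_1=\ell_2=0$, $\ell_{2+j}=j\varepsilon\one$ for $1\leq j\leq d+1$, and $\ell_2<\ell_3<\dots<\ell_n$ in every coordinate.

(N2) No nonzero polynomial of degree at most $d$ vanishes at all the nodes.

\noindent If some polynomial violates (N2), append a larger rational node at which it is nonzero. This lowers the dimension of the space of such polynomials, so finitely many steps suffice. By scaling, the nodes can be made arbitrarily small without changing $n$.

For $i\leq r$ and $k\leq n$, let $b_{ik}:[0,1]\to[0,1]$ be polynomials with rational coefficients such that
\begin{equation}\label{eq:b}
b_{i1}=b_{i2}=0,\qquad b_{ik}(w)=\ell_{ki}w+O(w^2).
\end{equation}
Let $\Psi_k$ be positive and continuous on $[0,1]$ and analytic at $0$. Assume that $\Psi_k/\Psi_k(0)$ has rational Taylor coefficients, and that $\Psi_k(0)$ is a rational multiple of a rational power of $e$. Call $J\in[0,1]^n$ \emph{admissible} if $J_1=1$ and $1-J_k\leq4n^2(1-J_2)$ for all $k$. The factors $J_k$ will account for customers that are present but are not part of the encoding.

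\begin{lemma}\label{le:poly}
Let $\mathcal G$ be a bounded set in the space of real polynomials of degree at most $d$ in $r$ variables. There are affine maps $G\mapsto F_k^G$, $1\leq k\leq n$, from this space to the polynomials in $w$ of degree at most $d$, with the following property. For all sufficiently large $B$, all $G\in\mathcal G$ and all $y\in\N^r$, the function
\begin{equation}\label{eq:S}
S^G(w,y,J)=\sum_{k=1}^n\big(F^G_k(w)+Bkw^{d+1}\big)\Psi_k(w)\,J_k\prod_{i=1}^r(1-b_{ik}(w))^{y_i}
\end{equation}
satisfies:

(i) If $G(y)\geq0$, then $S^G(w,y,J)\geq0$ for all $w\in[0,1]$ and all admissible $J$.

(ii) For fixed $y$, $S^G(w,y,\one)=G(y)w^d+O(w^{d+1})$ as $w\to0$.

\noindent The affine maps have explicit coefficients. These are rational if all $\Psi_k(0)$ are rational.
\end{lemma}

\begin{proof}
Put $\xi=wy$, $\varrho=\min(1,|\xi|)$ and $Y_k=\prod_i(1-b_{ik}(w))^{y_i}$. The constants in Steps 1--3 are uniform in $G\in\mathcal G$, $y$, $w$ and $J$.

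\emph{Step 1: exponentials.} Consider the matrix $(\ell_k^\sigma)$, with rows indexed by the multi-indices $|\sigma|\leq d$. By (N2) it has full row rank. Hence there are rational numbers $t_{\sigma k}$ with $\sum_kt_{\sigma k}e^{-\ell_k\cdot\xi}=\xi^\sigma+O(|\xi|^{d+1})$. For $G=\sum_\sigma G_\sigma y^\sigma$, put
\[
S_0(w,\xi)=\sum_\sigma G_\sigma w^{d-|\sigma|}\sum_kt_{\sigma k}e^{-\ell_k\cdot\xi}+C_1\big(1-e^{-\varepsilon|\xi|}\big)^{d+1}.
\]
By (N1), $S_0=\sum_kA_k(w)e^{-\ell_k\cdot\xi}$, where the polynomials $A_k$ are affine in $G$. The first term of $S_0$ is bounded and equals $w^dG(y)+O(|\xi|^{d+1})$. So for a large integer $C_1$,
\begin{equation}\label{eq:S0}
G(y)\geq0\quad\Longrightarrow\quad S_0(w,wy)\geq\varrho^{d+1}.
\end{equation}

\emph{Step 2: passing to the products $Y_k$.} For small $w$ put $\ell_{ki}(w)=-w^{-1}\log(1-b_{ik}(w))$. Then $\ell_k(0)=\ell_k$ and $Y_k=e^{-\ell_k(w)\cdot\xi}$. Let $M(w)=(\ell_k(w)^\sigma)$. By inverting a square submatrix that is nonsingular at $0$, we obtain a right inverse $M^+(w)$ that is analytic at $0$ and has rational Taylor coefficients. Define
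\[
\tilde A(w)=A(w)+M^+(w)\big(M(0)-M(w)\big)A(w),\qquad
\Xi(w,\xi)=\sum_k\tilde A_k(w)e^{-\ell_k(w)\cdot\xi}-S_0(w,\xi).
\]
Regard $w$ and $\xi\geq0$ as independent variables here. We have $\Xi(0,\xi)=0$. Since $M(w)\tilde A(w)=M(0)A(w)$, all $\xi$-derivatives of $\Xi$ of order at most $d$ vanish at $\xi=0$, for every small $w$. Thus $|\partial_w\Xi|\leq C|\xi|^{d+1}$ for $|\xi|\leq1$. Also $|\partial_w\Xi|\leq C$ for all $\xi\geq0$, because $\ell_1(w)=\ell_2(w)=0$ and $\ell_{ki}(w)\geq\varepsilon/2$ for $k\geq3$. Therefore, for some $w_0>0$,
\[
|\Xi(w,\xi)|\leq Cw\varrho^{d+1}\leq\varrho^{d+1},\qquad 0\leq w\leq w_0 .
\]
Let $\tilde F_k$ be the Taylor polynomial of degree $d$ of $\tilde A_k/\Psi_k$. For $w\leq w_0$,
\begin{equation}\label{eq:S1}
\sum_k\tilde F_k\Psi_kY_k=S_0+\Xi+O(w^{d+1}).
\end{equation}
If $G(y)\geq0$, the left side is at least $-Cw^{d+1}$, by (\ref{eq:S0}). This lower bound extends to $w\in[w_0,1]$, because the left side is bounded.

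\emph{Step 3: the factors $J_k$.} Multiplying the $k$th term on the left of (\ref{eq:S1}) by $J_k$, with $J$ admissible, lowers the sum by at most $C_2(1-J_2)$, for some integer $C_2$. Add to $\tilde F_1$ and $\tilde F_2$ the Taylor polynomials of degree $d$ of $C_2/\Psi_1$ and $-C_2/\Psi_2$, respectively. Leave the other $\tilde F_k$ unchanged, and call the results $F_k^G$. Since $Y_1=Y_2=J_1=1$, this adds $C_2(1-J_2)+O(w^{d+1})$ to the sum. Hence $G(y)\geq0$ implies
\[
\sum_kF_k^G\Psi_kJ_kY_k\geq-Cw^{d+1},\qquad 0\leq w\leq1 .
\]
The terms of (\ref{eq:S}) that contain $B$ add at least $B\Psi_1(w)w^{d+1}$. This proves (i) for large $B$.

For fixed $y$ we have $\xi=O(w)$. If $J=\one$, every term above other than $w^dG(y)$ is then $O(w^{d+1})$, which proves (ii). The only numbers in the construction of the maps that may be irrational are the $1/\Psi_k(0)$.
\end{proof}

The next lemma supplies admissible vectors. From now on we fix
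\begin{equation}\label{eq:mu}
L=2d+5,\qquad \mu_k=L+n+1-k\quad(1\leq k\leq n).
\end{equation}

\begin{lemma}\label{le:junk}
Let $\mathcal R$ be a set of classes, disjoint from $\{0,\dots,n\}$, whose members transfer only to $\mathcal R\cup\{0,\dots,n\}$. Suppose that $\gamma_j\leq L$ and $\gamma_{jl}\leq2\gamma_{j2}$ for $j\in\mathcal R$ and $2\leq l\leq n$. Then for all $z'$ and $t$ the following vector is admissible:
\begin{equation}\label{eq:J}
J_k=\prod_{j\in\mathcal R}\Big(\frac{1-p_{jk}(t)}{1-p_{j1}(t)}\Big)^{z'_j},\qquad 1\leq k\leq n.
\end{equation}
\end{lemma}

\begin{proof}
For a free customer starting in $j\in\mathcal R$, let $\rho_l(t)$ be the density of entering level $l$ at time $t$. Then $\rho_l\leq2\rho_2$ for $l\geq2$. All total transfer rates in $\mathcal R$ are at most $L$, so $e^{Lt}\rho_2(t)$ is nondecreasing. Thus $\varphi(u)=e^{-Lu}\rho_2(t-u)1_{\{u\leq t\}}$ is nonincreasing in $u$. Since $\mu_l-L\geq1$ and $\mu_2-L=n-1$,
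\[
q_{jl}(t)\leq2\int_0^\infty\varphi(u)e^{-u}du\leq2(n-1)\int_0^\infty\varphi(u)e^{-(n-1)u}du=2(n-1)q_{j2}(t),\qquad l\geq2 .
\]
Hence $p_{jk}-p_{j1}\leq2n^2q_{j2}$. With $\Sigma=\sum_{j\in\mathcal R}z'_jq_{j2}/(1-p_{j1})$, we obtain $1-J_k\leq\min(1,2n^2\Sigma)$ and $1-J_2\geq1-e^{-\Sigma}\geq\frac12\min(1,\Sigma)$.
\end{proof}

\subsection{Construction of the queue}

\emph{The polynomials.} By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}, every recursively enumerable set is the projection of the set of zeros in $\N^r$ of an integer polynomial, for some $r$. Let $D(y)$, $y=(y_1,y_2,\bar y,\tilde y)\in\N^r$, be such a polynomial for the set $\mathcal D$ in (\ref{eq:open}). Put
\[
G_\theta(y)=y_2^2\big(D(y)^2-1\big)+\|y_1\theta-\bar y\|_2^2 .
\]
This is nonnegative when $D(y)\neq0$. Therefore
\begin{equation}\label{eq:G}
\theta\in U\quad\Longleftrightarrow\quad G_\theta(y)<0\ \text{ for some }y\in\N^r .
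\end{equation}
To keep the rates affine in $\theta$, we write $G_\theta$ as a mixture. Put $\omega_i=\theta_i/\nu$ for $1\leq i\leq\nu$ and $\omega_0=1-\sum_{i\geq1}\omega_i$. Put
\[
G_{\theta,0}=G_\theta-y_1^2\|\theta\|_2^2,\qquad G_{\theta,i}=G_{\theta,0}+\nu\theta_iy_1^2\quad(i\geq1).
\]
Each $G_{\theta,i}$ is affine in $\theta$, and $G_\theta=\sum_{i=0}^\nu\omega_iG_{\theta,i}$. Let $d$ bound the degrees in $y$. Take nodes as above, and levels with the rates (\ref{eq:mu}). Write $v=e^{-t}$ and $\beta^*=1/(4nL^2)$.

\emph{Ladders.} A \emph{ladder} with table $(\beta_{jl})$ consists of $L$ new classes, called rungs $j=1,\dots,L$. Rung $j$ has total transfer rate $j$. It transfers to rung $j-1$ at rate $j/2$ if $j>1$, to level $l$ at rate $\beta_{jl}$, and to class $0$ at the remaining rate. This is a linear death process with killing. A free customer starting on rung $L$ is on rung $j$ at time $t$ with probability
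\[
\phi_j(v)=2^{j-L}\binom Ljv^j(1-v)^{L-j}.
\]
Its probability $q_l$ of being at level $l$ is therefore determined by
\begin{equation}\label{eq:ladder}
\dot q_l+\mu_lq_l=\sum_j\beta_{jl}\phi_j(v),\qquad q_l|_{t=0}=0 .
\end{equation}
Bernstein polynomials in $e^{-t}$ are a known way to build phase-type laws; see~\cite{hv}.

A \emph{bundle} consists of $\nu+1$ ladders whose tables vanish for $j>d+3$ and whose top rungs are merged into one class. This class transfers to rung $L-1$ of ladder $i$ at rate $\omega_iL/2$, and to class $0$ at rate $L/2$. For a bundle, (\ref{eq:ladder}) holds with the $\omega$-average of the tables.

\emph{The classes.} Besides class $0$ and the levels, the queue has the following classes.
\begin{enumerate}
\item There are $r$ \emph{counters}. Counter $i$ has total transfer rate $1$. It transfers to level $l\geq3$ at rate $(\mu_l-1)(\ell_{li}-\ell_{l-1,i})$, and otherwise to class $0$. We scale the nodes so that its rates to the levels sum to at most $1/4$.
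\item There is one \emph{clock} class. It transfers to level $1$ at rate $1/4$ and to class $0$ at rate $3/4$.
\item There is a bundle with tables $\beta^0,\dots,\beta^\nu$, to be chosen with entries in $[0,\beta^*/2]$. Its top class $s$ is called the \emph{probe}.
\item There is a second bundle, with tables $\beta^*-\beta^i_{jl}$ for $j\leq d+3$.
\end{enumerate}
The probe has service rate $1$. Every other class in this list has service rate $1/2$. The counters, the clock and the tops of the two bundles each have arrival rate $1/(r+3)$. Class $0$ has arrival rate $g-1>0$, and there are no other arrivals. Thus $\lambda=g$. A rung has $\gamma_i\leq L$ and $\pi_i\leq nL\beta^*$, so every class in the list satisfies
\begin{equation}\label{eq:small}
\gamma_i\pi_i\leq1/4 .
\end{equation}

The two bundles have equal arrival rates and complementary tables. Hence $\psi_k$ and $g$ depend neither on $\theta$ nor on the tables $\beta^i$. Since $\mu_l>L$, the $p_{ik}$ of the counters and the clock, and the sum of the $p_{ik}$ of the two tops, are rational polynomials in $v$ that vanish at $v=0$. So $\log\psi_k$ is a rational polynomial in $v$, and $g$ is explicit. For counter $i$,
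\[
p_{ik}=\sum_{3\leq l\leq k}(\ell_{li}-\ell_{l-1,i})(v-v^{\mu_l}).
\]
We may therefore apply Lemma~\ref{le:poly} with $w=v$, $b_{ik}=p_{ik}$, $\Psi_k=\kappa_k\psi_k$ and $\mathcal G=\{G_\theta:\theta\in[0,1]^\nu\}$. This fixes the maps $F_k^G$ before the tables are chosen. Put $F_0^G=0$.

\begin{proposition}\label{pr:tables}
There are a rational $\delta>0$, an arbitrarily large integer $B$, and tables $\beta^i$ that are affine in $\theta$ with explicit coefficients, such that for all $\theta$:

(i) $0\leq\beta^i_{jl}\leq\beta^*/2$, and $\beta^i_{jl}\leq2\beta^i_{j2}$ for $l\geq2$.

(ii) $\dot p_{sk}+p_{sk}=\delta v^2(1-v)^{d+2}\big(F_k^{G_\theta}(v)+Bkv^{d+1}\big)$ for all $k$.
\end{proposition}

\begin{proof}
Fix $i$ and $l$, and put
\[
\chi(v)=\delta v^2(1-v)^{d+2}\big(F_l^{G_{\theta,i}}(v)-F_{l-1}^{G_{\theta,i}}(v)+Bv^{d+1}\big),\qquad
q(v)=v\int_v^1u^{-2}\chi(u)\,du .
\]
Since $d/dt=-v\,d/dv$, we have $\dot q+q=\chi$, and $q=0$ at $t=0$. The polynomial $\dot q+\mu_lq=\chi+(\mu_l-1)q$ has degree at most $L$ and is divisible by $v(1-v)^{d+2}$. So it has a unique expansion $\sum_{j=1}^{d+3}\beta^i_{jl}\phi_j$. This defines the tables. Averaging over $i$ and summing over $l\leq k$, we obtain (ii) from (\ref{eq:ladder}), because $F^G_k$ is affine in $G$.

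It remains to check (i). The coefficient of $\delta B$ in $\chi$ is a positive multiple of $\phi_{d+3}$. By the binomial formula for the incomplete beta function, its coefficient in $q$ is
\[
v\int_v^1u^{d+1}(1-u)^{d+2}du=\frac{(d+1)!\,(d+2)!}{(L-1)!}\sum_{j=1}^{d+2}\binom{L-1}{j-1}v^j(1-v)^{L-j}.
\]
Thus $\beta^i_{jl}=\delta(B\beta^\circ_{jl}+O(1))$ for $j\leq d+3$, uniformly in $\theta$, where $\beta^\circ_{jl}$ is positive and nonincreasing in $l$. Take $B$ large, and then $\delta$ small.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}:} The construction gives an affine family of queues with upgrades, with $\lambda=g$. By Proposition~\ref{pr:drift} and (\ref{eq:small}), $\Phi(z,a)\geq0$ for every action $a\neq s$. Also $\Phi(z,s)\geq0$ if a level is present, since then $R(z)>L$.

Now let $z=z'+e_s$ contain no level customer. Let $y\in\N^r$ be its vector of counter customers and $N$ its number of clock customers. For the clock, $1-p_{ik}$ does not depend on $k$. It equals
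\[
u=1-\frac{v-v^{\mu_1}}{4(\mu_1-1)},
\]
and as a function of $w=v$ it satisfies
\begin{equation}\label{eq:u}
1-w(1-w)\leq u\leq1-C^{-1}w(1-w).
\end{equation}
Let $\mathcal R$ be the set of classes in the two bundles, and define $J$ by (\ref{eq:J}). It is admissible by Proposition~\ref{pr:tables}(i) and Lemma~\ref{le:junk}. Insert (\ref{eq:P}) and Proposition~\ref{pr:tables}(ii) into (\ref{eq:Phi}). Since $R(z)=\mu_s=1$, we get
\begin{equation}\label{eq:final}
\Phi(z,s)=\delta\int_0^1w(1-w)^{d+2}\,u^N\prod_{j\in\mathcal R}(1-p_{j1})^{z'_j}\;S^{G_\theta}(w,y,J)\,dw .
\end{equation}

If $\theta\notin U$, the integrand is nonnegative by (\ref{eq:G}) and Lemma~\ref{le:poly}(i). So $\Phi\geq0$ for all states and actions, and Proposition~\ref{pr:dich}(i) gives part (ii) of the theorem.

If $\theta\in U$, choose $y$ with $G_\theta(y)<0$. Let $z'$ consist only of these counter customers and $N$ clock customers, so that $J=\one$. By Lemma~\ref{le:poly}(ii), there is $w_1>0$ such that $S^{G_\theta}\leq-C^{-1}w^d$ on $[0,w_1]$. The function $S^{G_\theta}$ is bounded and does not depend on $N$. By the lower bound in (\ref{eq:u}), used on $[0,1/N]$, the part of (\ref{eq:final}) over $[0,w_1]$ is at most $-C^{-1}N^{-d-2}$ for large $N$. By the upper bound, the remaining part is at most
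\[
C\int_{w_1}^1(1-w)^{d+2}e^{-N(1-w)/C}dw=O(N^{-d-3}).
\]
Hence $\Phi(z,s)<0$ for large $N$. All classes present in $z$ have positive arrival rates, so Proposition~\ref{pr:dich}(iii) gives part (i). \hfill$\square$

\section{A Necessary and Sufficient Condition for Stabilizability}

Although stabilizability cannot be decided, it always has a finite certificate. Consider any queue with upgrades, and let $T_0$ be its emptying time. For a class $i$ and an integer $T\geq1$, define
\[
v_T(i)=\inf E_{e_i}\,|x(T\wedge T_0)| .
\]
In this auxiliary problem the infimum is over policies that are allowed to idle.

\begin{theorem}\label{th:conv}
A queue with upgrades is stabilizable if and only if $\max_iv_T(i)<1$ for some integer $T\geq1$. Consequently, a subset of $[0,1]^\nu$ is the set of stabilizable members of some affine family if and only if it is effectively open.
\end{theorem}

\begin{proof}
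Let $A(t)$ denote the number of arrivals by time $t$.

\emph{Necessity.} Fix a stable policy. Call a state \emph{clearable} if some policy, possibly idling, empties it in finite mean time. If $x$ is clearable and $x'\leq x$, then $x'$ is clearable. Indeed, we can simulate the missing customers and idle when one of them is selected. This is the virtual customer device of~\cite{cx15}.

Call class $i$ \emph{reachable} if a path of transfers leads to it from a class with arrivals. With positive probability, the first busy period begins with two arrivals at the start of this path, followed only by transfers along the path until one of the two reaches $i$. This holds under any policy, because one of the two is always waiting. The rest of the busy period has almost surely finite conditional mean. So some state $x\geq e_i$ is clearable, and hence so is $e_i$.

For any other class $i$, serve the initial customer until it leaves. The number of arrivals in this time has finite mean, and they stay in reachable classes. Remove them one at a time: select one, and apply its clearing policy to it and to the new arrivals, ignoring the others. So every $e_i$ is clearable. Under a clearing policy,
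\[
E|x(T\wedge T_0)|\leq E\big[(1+A(T_0))1_{\{T_0>T\}}\big]\longrightarrow0\qquad(T\to\infty).
\]

\emph{Sufficiency.} Choose $\eta>0$ and auxiliary policies with $E_{e_i}|x(T\wedge T_0)|\leq1-2\eta$. We define a non-idling policy in rounds. If $|x|>M$, select one customer and set the others aside. Apply the auxiliary policy of its class to this customer and the new arrivals, until their time $T\wedge T_0$. Whenever that policy idles, serve a customer that was set aside. End the round early if all those customers have left.

An early end needs $|x|-1$ services within time $T$, so its probability tends to $0$ as $|x|\to\infty$. The mean change of $|x|$ in a round is at most $-2\eta+E[(1+A(T))1_{\{\text{early end}\}}]$, which is at most $-\eta$ if $M$ is large. If $|x|\leq M$, let a round be one time unit of a fixed priority rule. It ends in $\zero$ with probability bounded below, and it raises $|x|$ by at most $\lambda$ on average. By Foster's criterion, $\zero$ is reached in a finite mean number of rounds. Each round lasts at most $T$, so the policy is stable.

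\emph{Affine families.} Stop the auxiliary problem also when $|x|$ reaches $M$. For every policy, this changes the objective by at most $E[(1+A(T))1_{\{1+A(T)\geq M\}}]$. The stopped problem is a finite-horizon CTMDP with finitely many states and actions. Its value solves the Bellman differential equation~\cite{mil}, whose right side is a minimum of finitely many forms that are bilinear in the rates and the unknown. Thus $v_T(i)$ can be computed to any precision, with a computable modulus of continuity in $\theta$, uniformly in $T$. So $\bigcup_T\{\theta:\max_iv_T(i)<1\}$ is effectively open. The reverse implication is Theorem~\ref{th:main}.
\end{proof}

\section{A Queueing Example with Feedback and Rational Rates}

We now allow a served customer to rejoin the queue in another class, with fixed probabilities, as in Klimov's model~\cite{kli}. Transfers and feedback together will still form an acyclic graph. Regard $\lambda_0$ as a free parameter. Call a policy \emph{maximally stable} if it is stable for every $\lambda_0$ for which some policy is stable.

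\begin{theorem}\label{th:rat}
Let $U\subset[0,1]^\nu$ be effectively open. There are two families of single-server queues with upgrades and feedback, whose data are affine in $\theta$ with rational coefficients, such that:

(i) In the first family, a fixed non-idling priority rule is maximally stable if and only if $\theta\notin U$.

(ii) In the second family, class $0$ customers abandon, the server may idle, and the cost rate is $x_0$. A fixed rule, which serves certain classes by priority and otherwise idles, is average-cost optimal if and only if $\theta\notin U$.

\noindent Hence both properties are undecidable for rational data and a fixed, sufficiently large number of classes.
\end{theorem}

\begin{proof}
Put $\bar\mu=1$ in (i) and $\bar\mu=0$ in (ii), and use $\bar\mu$ in place of $\mu_0$ in the definitions of $R$ and $\kappa_n$. Class $0$ has service rate $1$ in both cases. In (ii), each waiting class $0$ customer abandons at rate $1$, and $\lambda_0=1$. We keep the levels and the clock of Section 3, and replace the other classes as follows.
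\begin{enumerate}
\item Counter $i$ has total transfer rate $1$. It transfers to level $l\geq3$ at rate $\ell_{li}-\ell_{l-1,i}$, and otherwise to class $0$.
\item There is a reference ladder with top $s_*$, whose table equals $\beta^*$ on all $L$ rungs. There are also $\nu+1$ ladders with tops $s_i$ and tables $\beta^*-\beta^i_{jl}$, $1\leq j\leq L$.
\item A waiting probe $s$ transfers to $s_*$ at rate $1$ and to class $0$ at rate $\bar\mu$. A probe in service is fed back to $s_i$ at rate $\omega_i$ and leaves at rate $\bar\mu$.
\item Each counter, clock or rung $i$ has service rate $\gamma_i$ and feedback probabilities $\gamma_{ij}/\gamma_i$. Serving it therefore changes nothing.
\end{enumerate}
The counters, the clock and the probe have arrival rate $1/(r+2)$ each. The levels and rungs have no arrivals.

This time put $w=1-e^{-t}$. Then (\ref{eq:b}) and (\ref{eq:u}) hold again. The function $\Psi_k=\kappa_k\psi_k$ is positive and continuous in $w\in[0,1]$. It does not depend on $\theta$ or on the $\beta^i$, because free arrivals enter only the reference ladder. It is analytic at $w=0$ with rational Taylor coefficients, because the relevant $p_{ik}(t)$ are sums of entries of the exponential of $t$ times a rational matrix. So Lemma~\ref{le:poly} gives maps $F_k^G$ with rational coefficients. Take a large integer $B$ and put
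\[
q=\delta w(1-w)^{d+3}\big(F_l^{G_{\theta,i}}(w)-F_{l-1}^{G_{\theta,i}}(w)+Bw^{d+1}\big).
\]
This vanishes at $t=0$, and $\dot q+\mu_lq$ is a polynomial in $v$ of degree at most $L$ that is divisible by $v$. Define $\beta^i_{jl}$ by $\dot q+\mu_lq=\sum_{j=1}^L\beta^i_{jl}\phi_j$. Choose a rational $\delta>0$ so small that $|\beta^i_{jl}|\leq\beta^*/3$. Then Lemma~\ref{le:junk} applies to the set $\mathcal R$ formed by the probe and the rungs. By (\ref{eq:ladder}),
\begin{equation}\label{eq:diff}
p_{s_*k}-\sum_i\omega_ip_{s_ik}=\delta w(1-w)^{d+3}\big(F_k^{G_\theta}(w)+Bkw^{d+1}\big).
\end{equation}

The calculation in Proposition~\ref{pr:drift} gives $0\leq\Delta_j\leq1$ and
\begin{equation}\label{eq:two}
Q^aV=\lambda-g+\Phi(z,a)\ \text{ in (i)},\qquad x_0+Q^aV=\lambda-g+\Phi(z,a)\ \text{ in (ii)}.
\end{equation}
Here $\Phi=R-\mu_k$ for level $k$, $\Phi=R-\bar\mu$ for class $0$,
\[
\Phi(z'+e_s,s)=R(z')-\bar\mu+\Delta_{s_*}-\sum_i\omega_i\Delta_{s_i},
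\]
and $\Phi=R$ for every other action. If a level is present, then $\Phi(z,s)\geq L-1>0$. If not, (\ref{eq:Delta}) and (\ref{eq:diff}) show that $\Phi(z,s)$ is given by (\ref{eq:final}). As in the proof of Theorem~\ref{th:main}, $\Phi\geq0$ everywhere if $\theta\notin U$. If $\theta\in U$, then $\Phi(z^*,s)<0$ for some $z^*$ supported on classes with arrivals.

(i) The stability assertions of Proposition~\ref{pr:dich} hold here with the same proofs. Let $f$ give priority to levels $1,\dots,n$, then to class $0$, and then to the remaining classes, with the probe last. It serves the probe only when $y=0$, and $G_\theta(0)=0$. By Lemma~\ref{le:poly}(i), $f$ uses only actions with $\Phi\geq0$, whatever $\theta$ is. It is also greedy. So $f$ is stable if and only if $\lambda<g$. If $\theta\notin U$, no policy is stable for $\lambda\geq g$. If $\theta\in U$, some policy is stable for $g\leq\lambda<g+\varepsilon_0$.

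(ii) Every customer, waiting or in service, moves through an acyclic graph at rate at least $1$ until it leaves. So $E|x(t)|$ and $E|V(x(t))|$ are bounded under every policy. By (\ref{eq:two}), the average cost of a policy is $\lambda-g$ plus the upper long-run average of $E\Phi$. Let $f$ serve the fastest level present, and idle if there is none. It has $\Phi=0$ throughout, so it is optimal if $\theta\notin U$. If $\theta\in U$, modify $f$ to serve the probe whenever $z=z^*$. As in Proposition~\ref{pr:dich}(iii), the modified policy satisfies $x_0+Q(V-\eta_1\zeta)\leq\lambda-g-2\varepsilon_0$, now at every state. Its average cost is therefore less than that of $f$.

The last assertion follows by taking the set $U$ from the proof of Corollary~\ref{cor:main}.
\end{proof}

{\bf Remark:} Conditions for the optimality of a priority rule, such as those in~\cite{cx16} for two classes, therefore cannot be extended to a decidable necessary and sufficient condition for all the models in Theorem~\ref{th:rat}(ii).

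\begin{thebibliography}{99}
\bibitem{bvw} S. Bhambay, T. Vasantam and N. Walton. Markov decision processing networks. arXiv:2509.24541, 2025.
\bibitem{cx15} P. Cao and J. Xie. A new condition for the existence of optimal stationary policies in denumerable state average cost continuous time Markov decision processes with unbounded cost and transition rates. arXiv:1504.05674, 2015.
\bibitem{cx16} P. Cao and J. Xie. Optimal control of a multiclass queueing system when customers can change types. \emph{Queueing Systems} 82 (2016), 285--313.
\bibitem{gam} D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.} 27 (2002), 272--293.
\bibitem{gk} D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Ann. Appl. Probab.} 19 (2009), 2008--2037.
\bibitem{hxz} Q.-M. He, J. Xie and X. Zhao. Priority queue with customer upgrades. \emph{Naval Res. Logist.} 59 (2012), 362--375.
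\bibitem{hv} A. Horv\'ath and E. Vicario. Construction of phase type distributions by Bernstein exponentials. In \emph{Computer Performance Engineering and Stochastic Modelling}, Springer, 2023.
\bibitem{hcd} Y. Hu, C. W. Chan and J. Dong. Optimal scheduling of proactive service with customer deterioration and improvement. \emph{Management Sci.} 68 (2022), 2533--2578.
\bibitem{kli} G. P. Klimov. Time-sharing service systems I. \emph{Theory Probab. Appl.} 19 (1974), 532--551.
\bibitem{mat} Yu. V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{mil} B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. \emph{SIAM J. Control} 6 (1968), 266--280.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24 (1999), 293--305.
\bibitem{sen} L. I. Sennott. \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. Wiley, 1999.
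\bibitem{sll} I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
\bibitem{wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.
\bibitem{xhz} J. Xie, Q.-M. He and X. Zhao. Stability of a priority queueing system with customer transfers. \emph{Oper. Res. Lett.} 36 (2008), 705--709.
\end{thebibliography}

\end{document}
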